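# Deterministic Gradient-Based Meta-Learning Is Quadratically Suboptimal in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Online guarantees for gradient-based meta-learning often give the learner each task's optimum in hindsight. We ask what can replace this oracle when gradients are seen only at the points played. If $T$ convex tasks of $m$ rounds share one optimum, the oracle yields total regret $O(\sqrt m)$. We show that a deterministic learner matches this on the line. In the plane, every deterministic learner can be forced to suffer $\Omega(\min\{\sqrt{mT},\,m/\log^2m\})$, which is tight up to the logarithms. Randomization removes the obstacle: in every fixed dimension it achieves $\sqrt m\,\mathrm{polylog}(mT)$. Finally, under the quadratic-growth assumption of Khodak, Balcan and Talwalkar, we determine the dimension-free minimax regret up to a constant factor, for every level of task similarity.

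## 1 Introduction

Meta-learning uses past tasks to reduce the cost of learning new ones. Gradient-based methods such as MAML (Finn et al., 2017) and Reptile (Nichol et al., 2018) do so by learning an initialization. Khodak et al. (2019a) analyzed this approach through online convex optimization (OCO). They considered $T$ tasks of $m$ rounds whose optima lie in a set of diameter $D^\ast$, inside an action space of radius $D$. They showed that the task-averaged regret can approach $O(D^\ast\sqrt m)$, and that this limit is optimal.

Their main algorithm computes the optimum of each finished task. With this oracle, even the "strawman" method they discuss, which starts from an earlier optimum, has task-averaged regret

$$O\big((D^\ast+D/T)\sqrt m\big).\tag{1}$$

Reptile has no such oracle. To analyze meta-updates based on iterates, Khodak et al. assume that each task's average loss grows quadratically, and they argue that some assumption of this kind is needed. Their Theorem 3.1 then gives

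$$O\Big(D^\ast+\frac D{D^\ast}\Big(\frac{\log T}T+m^{-1/6}\Big)\Big)\sqrt m.\tag{2}$$

We study how close a learner that sees only gradients can come to (1). Our contributions are as follows:

- **A lower bound in the plane.** In dimension $d\ge2$, every deterministic learner can be forced to total regret $\Omega(\min\{\sqrt{mT},m/\log^2m\})$ on tasks with the same unique optimum. For $T$ up to about $m$, it therefore does no better than gradient descent that ignores task boundaries. The dimension is sharp, since (1) is attainable deterministically when $d=1$.
- **A separation from randomized learners.** On tasks with a common optimum, a randomized learner has expected total regret $\sqrt m\,\mathrm{poly}(d,\log(mT))$, with no growth assumption. For $T=m$ and $d=2$, the minimax total regret is thus $\tilde\Theta(m)$ without randomness and $\tilde\Theta(\sqrt m)$ with it.
- **The optimal rate under quadratic growth.** A deterministic variant of Reptile that is given $D^\ast$ removes both the $m^{-1/6}$ term and the factor $1/D^\ast$ from (2). A matching lower bound shows that $\log T/T$ cannot be improved in high dimension, even with randomness.

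### 1.1 Related Work

**Online Meta-Learning:** Khodak et al. (2019b) adapt to the variance of the optima, again using the oracle or quadratic growth. Denevi et al. (2019) and Agarwal et al. (2021) give guarantees from within-task gradients. The best general rate we know for such feedback is $O((D^\ast+D/\sqrt T)\sqrt m)$, due to Cesa-Bianchi et al. (2022) and, up to logarithms, Denevi et al. (2020). The former also prove a matching lower bound against similar *comparators*. Those comparators need not be the task optima, and our upper bounds show that this distinction changes the rate.

**Low-Regret Cutting Planes:** The case $m=1$, $D^\ast=0$ is essentially the cutting-plane game of Gollapudi et al. (2021). Deterministic algorithms achieve horizon-free regret $O(d)$ (Cai et al., 2026) and the optimal $O(\sqrt d)$ (see Sakaue, 2026, who credits Gupta et al.). Playing one point per task turns these into total regret $O(m\sqrt d)$. We show that this linear dependence on $m$ is nearly optimal for deterministic learners, but not for randomized ones.

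**Techniques:** Our planar adversary is a resisting oracle (Nemirovski & Yudin, 1983) that chooses gradient directions in the spirit of Abernethy et al. (2008). Our randomized method borrows two ideas from bandit convex optimization: probing inside an ellipsoid (Agarwal et al., 2011) and paying for restarts with negative regret (Hazan & Li, 2016; Bubeck et al., 2017). Under quadratic growth, we use an unsquared-norm penalty, as Duan & Wang (2023) do offline. The matching lower bound splits a function into parts (Arjevani & Shamir, 2015) and hides it in a random frame (Woodworth & Srebro, 2016).

## 2 Gradient Feedback & Determinism

### 2.1 Task-Averaged Regret without the Oracle

**Setting 2.1.** Let $\Theta\subset\mathbb R^d$ be the Euclidean ball of radius $D$ about the origin. Task $t\in[T]$ consists of convex $G$-Lipschitz losses $\ell_{t,1},\dots,\ell_{t,m}$ on $\Theta$. Each comes with a choice of subgradients $\nabla\ell_{t,i}$ of norm at most $G$. Each sum $F_t=\sum_i\ell_{t,i}$ has a unique minimizer $\theta_t^\ast$, and $\|\theta_s^\ast-\theta_t^\ast\|\le D^\ast\le D$ for all $s,t$.

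A **gradient learner** knows the numerical parameters of the setting. After playing $\theta_{t,i}\in\Theta$, it sees only $\ell_{t,i}(\theta_{t,i})$ and $\nabla\ell_{t,i}(\theta_{t,i})$. The losses are fixed in advance and may depend on the learner's description, but not on its random bits. The total regret and the task-averaged regret are

$$\mathbf R=\sum_{t=1}^T\Big(\sum_{i=1}^m\ell_{t,i}(\theta_{t,i})-F_t(\theta_t^\ast)\Big),\qquad \bar{\mathbf R}=\mathbf R/T.$$

Online Reptile is a deterministic gradient learner, as is the FLI-Batch method of Khodak et al. with mirror descent. Methods that minimize whole past losses are not gradient learners. Our algorithms never use loss values. Throughout, $c_0$ and $C_0$ denote positive universal constants.

### 2.2 Hiding the Optimum

A learner that stays at one point for a whole task learns a subgradient of $F_t$, and hence a halfspace containing $\theta_t^\ast$. The next lemma shows that a learner whose actions spread away from every line learns nothing about $\theta_t^\ast$.

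**Lemma 2.1.** Let $D=1$, $x_1,\dots,x_m\in\Theta$, $\|g_i\|\le1$ and $S=\sum_ig_i$. Suppose that

$$\sum_{i=1}^m\operatorname{dist}(x_i,\Lambda)>2\|S\|\quad\text{for every line }\Lambda.\tag{3}$$

Then for *every* $c\in\Theta$, the 2-Lipschitz convex losses

$$\ell_i(\theta)=\langle g_i,\theta\rangle+\operatorname{dist}(\theta,[x_i,c])$$

satisfy $g_i\in\partial\ell_i(x_i)$, $\ell_i(x_i)=\langle g_i,x_i\rangle$ and $\ell_i(c)=\langle g_i,c\rangle$. Their sum has unique minimizer $c$.

*Proof.* The distance term is convex, nonnegative and zero at $x_i$ and $c$, which gives the first three claims. Write $\theta=c+ru$ with $r>0$ and $\|u\|=1$, and let $\Lambda=c+\mathbb Ru$. If $x_i\ne c$ and $\omega$ is the angle between $u$ and $x_i-c$, then

$$\operatorname{dist}(\theta,[x_i,c])\ge r\sin\omega\ge \tfrac r2\operatorname{dist}(x_i,\Lambda),$$

because $\|x_i-c\|\le2$. The outer inequality is trivial if $x_i=c$. Therefore $\sum_i(\ell_i(\theta)-\ell_i(c))\ge r\big(\frac12\sum_i\operatorname{dist}(x_i,\Lambda)-\|S\|\big)>0$. ∎

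### 2.3 A Lower Bound in the Plane

**Theorem 2.1.** Let $d\ge2$ and $m,T\ge1$. For every deterministic gradient learner there is an instance of Setting 2.1 with $\theta_1^\ast=\dots=\theta_T^\ast$ on which

$$\mathbf R\ge c_0\,GD\min\Big\{\sqrt{mT},\ \frac m{\ln^2(2m)}\Big\}.$$

*Proof Sketch.* In each task the adversary repeats one gradient until the learner moves away from a chosen line. A learner that refuses to move suffers the target regret within that task. A learner that moves gains a little, and a multi-scale threshold keeps this gain small. After $O(\log m)$ stages its actions satisfy (3). The adversary spends the remaining rounds playing an ordinary linear game, and picks the common optimum only at the very end. The full proof is in Appendix B.1. ∎

For fixed $d$ and $D^\ast=0$, the bound is tight up to $\ln^2(2m)$. Online gradient descent (OGD) run across all tasks gives $\mathbf R\le GD\sqrt{mT}$. Playing one point per task, and passing the average gradient to the algorithm in Fact A.5, gives $\mathbf R\le20\lceil\sqrt d\rceil GDm$.

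Condition (3) cannot hold on the line, and the conclusion fails there too.

**Proposition 2.1.** If $d=1$, a deterministic gradient learner achieves $\bar{\mathbf R}=O(G\sqrt m\,(D^\ast+D/T))$.

## 3 Provable Guarantees without Optima in Hindsight

### 3.1 Randomized Probing

The adversary of Theorem 2.1 relies on knowing when the learner will leave its initialization. A randomized learner can keep returning at unpredictable times.

We maintain an ellipsoid $E$ containing the optimum. We work in *local coordinates*, in which $E$ is the unit ball and its principal axes are the coordinate axes. To **cut along** $v\ne0$ is to replace $E$ by the smallest ellipsoid containing $\{u:\|u\|\le1,\ \langle v,u\rangle\le\|v\|/(2d)\}$. Scale so that $G=D=1$, and set

$$\delta=\frac1{16d},\qquad Z=\{0,\pm\delta e_1,\dots,\pm\delta e_d\},\qquad n=2d+1,\qquad \kappa=\frac{\delta}{30\sqrt d},$$

$$\varepsilon=\kappa\delta,\qquad b=\frac n{\delta\varepsilon}\sqrt{2m\ln(2nm^2T^2)},\qquad B=\frac b\kappa.$$

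**Algorithm 1.** Start with $E=\Theta$. For each task:

1. While some probe $z\in Z$ lies outside $\Theta$, cut along a vector $v$ with $\langle v,u\rangle\le\langle v,z\rangle$ for all $u\in\Theta$.
2. *Quiet phase.* Play $0$ until the sum of the task's gradients has norm at least $B$. If this never happens, let $v$ be the sum, cut along it if $\|v\|\ge4d/T$, and go to the next task.
3. Set every $\hat S(z)$, $z\in Z$, to that sum, and set the level $M=B$.
4. *Epoch.* Start a fresh copy of OGD on $\Theta$, in the original coordinates and with step $1/\sqrt m$. Put $p=b/M$. In each round, with probability $p$, play a uniform $z\in Z$ and add $(n/p)\nabla\ell(z)$ to $\hat S(z)$. Otherwise play and update OGD. As soon as $\max_z\|\hat S(z)\|\ge2M$, double $M$ and start a new epoch.
5. When the task ends, let $v$ be the longest $\hat S(z)$. Cut along it if $\|v\|\ge\kappa M$.

If the number of cuts ever exceeds $N_{\rm cut}=8d(d+1)\ln(mT)$, play a fixed point of $\Theta$ from then on.

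**Theorem 3.1.** In Setting 2.1 with $d\ge2$ and $D^\ast=0$, Algorithm 1 achieves

$$\mathbb E\,\mathbf R=O\big(GD\,d^8\sqrt m\,\ln^{5/2}(2dmT)\big).$$

*Proof Sketch.* The sampling rate falls as the level rises, so each epoch costs $O(b)$ while the estimates remain accurate relative to $M$. If a final estimate is large, it gives a valid cut. If all are small, then a large partial gradient sum was later cancelled. The last copy of OGD profits from this cancellation, and the task has nonpositive regret. The full proof is in Appendix B.3. ∎

Every learner has worst-case regret $\Omega(GD\sqrt m)$ on the first task, so the exponent of $m$ is optimal.

### 3.2 Quadratic Growth

**Setting 3.1.** In Setting 2.1, assume also that $F_t(\theta)-F_t(\theta_t^\ast)\ge\frac{\alpha m}2\|\theta-\theta_t^\ast\|^2$ for all $t$ and all $\theta\in\Theta$. Here $\alpha$ is known and $0<\alpha D\le G$. Put $y=\alpha D\sqrt T/G$.

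This is the growth condition behind (2). We exploit it by pulling the within-task iterates toward the initialization. Set

$$\lambda=\frac G{2\sqrt m},\qquad t_0=\frac T{y(1+y)},\qquad \gamma_t=\frac8{\alpha\sqrt m\,(t+t_0)},\qquad \eta_t=2\gamma_t+\frac{D^\ast}{G\sqrt m},\qquad\beta_t=\frac{\gamma_t}{\eta_t}.$$

**Algorithm 2.** Start with $\phi_1=0$. For each task $t$:

1. Run projected OGD from $\phi_t$ with step $\eta_t$ on the functions $\theta\mapsto\langle g_i,\theta\rangle+\lambda\|\theta-\phi_t\|$, where $g_i$ is the gradient observed in round $i$.
2. Set $\hat\theta_t=\operatorname{Proj}_\Theta(\phi_t-\frac{\eta_t}2\sum_ig_i)$ and $\phi_{t+1}=\phi_t+\beta_t(\hat\theta_t-\phi_t)$.

**Theorem 3.2.** In Setting 3.1, in any dimension, Algorithm 2 achieves

$$\bar{\mathbf R}\le G\sqrt m\Big(7D^\ast+\frac{81\,G}{\alpha T}\ln(1+y)\Big).$$

**Theorem 3.3.** Let $m\ge3$, $\alpha D\le G/30$ and $d\ge C_0T^2\ln(2mT)$. For every gradient learner, possibly randomized, there is an instance of Setting 3.1 on which

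$$\mathbb E\,\bar{\mathbf R}\ge c_0\,G\sqrt m\Big(D^\ast+\frac G{\alpha T}\ln(1+y)\Big).$$

Thus growth starts to help after about $G^2/(\alpha D)^2$ tasks. From then on, the oracle improves the transient term by a factor of order $\frac G{\alpha D}\ln(1+y)$, and by no more.

## 4 Conclusion

For deterministic gradient learners, the rate (1) is impossible without a further assumption as soon as $d=2$. Up to logarithmic factors, either quadratic growth or, for a common optimum in fixed dimension, randomness can replace the oracle.

Our results have limits. Theorem 3.1 covers only $D^\ast=0$, and we have not optimized its dependence on $d$. Algorithm 2 is tuned using $D^\ast$, whereas the methods of Khodak et al. adapt to it. All results are Euclidean, and the hard instances are nonsmooth. We do not know whether the factor $\ln^2(2m)$ in Theorem 2.1 is needed.

## References

- Abernethy, Bartlett, Rakhlin, Tewari. Optimal strategies and minimax lower bounds for online convex games. COLT, 2008.
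- Agarwal, Foster, Hsu, Kakade, Rakhlin. Stochastic convex optimization with bandit feedback. NeurIPS, 2011.
- Agarwal, Hazan, Majumdar, Singh. A regret minimization approach to iterative learning control. ICML, 2021.
- Arjevani, Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- Bland, Goldfarb, Todd. The ellipsoid method: a survey. Operations Research, 1981.
- Bubeck, Lee, Eldan. Kernel-based methods for bandit convex optimization. STOC, 2017.
- Cai et al. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.
- Cesa-Bianchi, Laforgue, Paudice, Pontil. Multitask online mirror descent. TMLR, 2022.
- Denevi, Stamos, Ciliberto, Pontil. Online-within-online meta-learning. NeurIPS, 2019.
- Denevi, Stamos, Pontil. Online parameter-free learning of multiple low variance tasks. UAI, 2020.
- Duan, Wang. Adaptive and robust multi-task learning. Annals of Statistics, 2023.
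- Finn, Abbeel, Levine. Model-agnostic meta-learning for fast adaptation of deep networks. ICML, 2017.
- Gollapudi, Guruganesh, Kollias, Manurangsi, Paes Leme, Schneider. Contextual recommendations and low-regret cutting-plane algorithms. NeurIPS, 2021.
- Hazan, Li. An optimal algorithm for bandit convex optimization. arXiv, 2016.
- Khodak, Balcan, Talwalkar. Provable guarantees for gradient-based meta-learning. ICML, 2019a.
- Khodak, Balcan, Talwalkar. Adaptive gradient-based meta-learning methods. NeurIPS, 2019b.
- Nemirovski, Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.
- Nichol, Achiam, Schulman. On first-order meta-learning algorithms. arXiv, 2018.
- Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 1994.
- Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.
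- Woodworth, Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## A Background

**Fact A.1** (Zinkevich, 2003). Run projected OGD from $\phi$ with step $\eta$ for at most $m$ rounds, with gradients of norm at most $G$. Then $\sum_i\langle g_i,x_i-u\rangle\le\frac{\|u-\phi\|^2}{2\eta}+\frac{\eta G^2m}2$ for every feasible $u$.

**Fact A.2** (shallow cuts; Bland et al., 1981). For $d\ge2$, a cut as defined in Section 3.1 multiplies the volume by

$$\Big(\frac{d^2-1/4}{d^2-1}\Big)^{(d-1)/2}\frac{d+1/2}{d+1}\le e^{-1/(8(d+1))}.$$

**Fact A.3** (Pinelis, 1994, Theorem 3.5). Let $X_i$ be a Euclidean martingale with $X_0=0$ and increments of norm at most $a$. Then $\Pr(\max_{i\le m}\|X_i\|\ge s)\le2e^{-s^2/(2ma^2)}$.

**Fact A.4** (Khintchine's inequality and the spherical cap bound). Independent uniform signs satisfy $\mathbb E|\xi_1+\dots+\xi_n|\ge\sqrt{n/3}$. If $U$ is uniform on the unit sphere of $\mathbb R^k$ and $\|x\|\le1$, then $\Pr(|\langle U,x\rangle|\ge s)\le2e^{-ks^2/2}$.

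**Fact A.5** (Sakaue, 2026, Theorem 2 with $\varepsilon=1$). There is a deterministic algorithm playing $x_t$ in the unit ball with the following guarantee. If $\|g_t\|\le1$, $\|u\|\le1$ and $\langle g_t,x_t-u\rangle\ge0$ for all $t$, then $\sum_t\langle g_t,x_t-u\rangle\le20\lceil\sqrt d\rceil$.

## B Proofs of Theoretical Results

### B.1 Lower Bound for Deterministic Learners

*Proof of Theorem 2.1.* Scale so that $D=1$ and $G=2$. We may assume that $m$ exceeds a large constant. For smaller $m$, use the loss $\|\theta-c\|$ in every round, with $c$ at distance at least 1 from the first action.

We describe the case $d=2$. For $d>2$, apply the same adversary to the projections of the actions onto a coordinate plane. Projection does not increase distances and maps each line into a line, so (3) carries over.

Set

$$J=\lceil\log_2m\rceil+5,\qquad\rho=\min\Big\{\sqrt{mT},\frac m{1024J^2}\Big\},\qquad H=\Big\lfloor\frac m{8J}\Big\rfloor,\qquad K_0=\lceil\sqrt m\rceil.$$

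For large $m$ we have $\rho\ge\sqrt m\ge48$ and $H\ge m/(16J)$. We will force $\mathbf R\ge\rho/64$.

The adversary answers each action $x$ with a gradient $g$ and the value $\langle g,x\rangle$. It fixes the losses only at the end. Let $S$ be the sum of the gradients in the current task. Let $A$ and $L$ be the sums of $g$ and of $\langle g,x\rangle$ over all rounds so far, and define

$$\Psi=L+\frac{\|A\|^2}{2\rho}.$$

Each task has a forcing phase and a noise phase, followed by zero gradients.

**Forcing phase.** The adversary keeps a threshold $K$, initially $K_0$, a count $k$ of *pushes* in this task, and a finite set $P$. In the first stage it returns $g=0$ for $H$ rounds and puts the average action into $P$.

Each later stage starts by choosing a line $\Lambda$ through two points of $P$ at maximal distance. If $P$ is a single point, any line through it will do. Fix $p\in P\cap\Lambda$ and a unit normal $\nu$ to $\Lambda$ with $\langle\nu,p+A/\rho\rangle\ge0$. Put $w=K/(4\rho J)$.

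In each round of the stage, if $\operatorname{dist}(x,\Lambda)\le w$, the adversary *pushes* by returning $g=\nu$. Otherwise it *idles* by returning $g=0$. The stage ends in one of two ways:

- (a) The count $k$ reaches $K$. Then $K$ is doubled.
- (b) The stage has had $H$ idle actions on the same side of $\Lambda$. Their average is added to $P$. If $P$ had diameter $\Delta>0$ and its new diameter is at most $2\Delta$, the phase ends.

If $\|S\|\ge\rho/4$ at any time during the phase, the adversary *aborts*.

*The phase has at most $J$ stages and fewer than $m/2$ rounds.* Consider its first $\lfloor m/2\rfloor$ rounds. There $K\le\max\{K_0,2k\}\le m$, so (a) occurs at most $\frac12\log_2m$ times. The first occurrence of (b) makes the diameter of $P$ exceed $K_0/(4\rho J)\ge1/\sqrt m$. Each later occurrence that does not end the phase doubles the diameter, which never exceeds 2. This happens at most $1+\frac12\log_2m$ times. Counting also the first and last stages, at most $\log_2m+4\le J$ stages begin.

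A stage has fewer than $2H$ idle rounds. It has at most $\rho/2+1\le\rho$ pushes, since these are all equal and $\|S\|<\rho/4$ before each. The phase therefore ends or aborts within $J(2H+\rho)\le m/3$ rounds.

*The potential barely falls.* By the choice of $\nu$, a stage with $j$ pushes changes $\Psi$ by at least

$$j\langle\nu,p+A/\rho\rangle-jw+\frac{j^2}{2\rho}\ge\frac{j^2}{2\rho}-jw,$$

where $A$ is taken at the start of the stage. Sum over the stages and use Cauchy–Schwarz, together with $K\le\max\{K_0,2k\}$ and $K_0^2\le4m$. At every moment of the phase, the change in $\Psi$ since the task began is at least

$$\frac{k^2}{2\rho J}-\frac{kK}{4\rho J}\ge-\frac{K_0^2}{32\rho J}\ge-\frac m{40\rho}.\tag{4}$$

*The actions are spread out.* Suppose the phase ends without an abort. The last point added to $P$ forms a triangle with the two points defining $\Lambda$. This triangle has area greater than $\Delta w/2$ and sides at most $2\Delta$. Its width, which is its shortest altitude, thus exceeds $w/2$.

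Hence every line $\Lambda'$ is at distance more than $w/4$ from some vertex. Each vertex is an average of $H$ actions, so Jensen's inequality gives

$$\sum_i\operatorname{dist}(x_i,\Lambda')>\frac{Hw}4\ge\frac{mK}{256\rho J^2}\ge4K.\tag{5}$$

**Noise phase.** Let $A_0$ be the value of $A$ when this phase starts, and set $s=0$. In each round, choose a sign $\xi$ with

$$\xi\Big(\langle e_1,x+A_0/\rho\rangle+\frac s{2\rho}\Big)\ge0,$$

return $g=\xi e_1$, and add $\xi$ to $s$. Stop after the first round $j$ of the phase with $s^2+j\ge\lfloor m/2\rfloor$. Then $j\le\lfloor m/2\rfloor$ and $|s|\le\sqrt{m/2}+1\le\sqrt m$.

Since $\sum_i\xi_is_{i-1}=(s^2-j)/2$, the phase increases $\Psi$ by at least

$$-\frac{s^2-j}{4\rho}+\frac{s^2}{2\rho}=\frac{s^2+j}{4\rho}\ge\frac m{9\rho}.$$

Together with (4), every completed task increases $\Psi$ by at least $m/(12\rho)$. Such a task has $\|S\|\le k+\sqrt m\le2K$, so by (5) it satisfies (3). It also has $\|S\|\le\rho/4+\sqrt m\le5\rho/4$.

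**Fixing the losses.** The adversary stops at an abort, or after a completed task with $\|A\|\ge\rho/16$, or after task $T$, whichever comes first. It then chooses $c\in\Theta$ as described below and defines the losses as follows:

- Completed tasks receive the losses of Lemma 2.1.
- An aborted task receives the linear losses $\langle g,\cdot\rangle$, padded with zero losses.
- Any remaining tasks receive $\|\theta-c\|$ in every round.

Being deterministic, the learner reproduces the same transcript on these losses. The remaining tasks have nonnegative regret, so $\mathbf R\ge L-\langle A,c\rangle$, provided that $c$ minimizes the aborted task if there is one.

Suppose there was no abort. Take $c=-A/\|A\|$, or $c=0$ if $A=0$. Since $\|A\|\le\rho/16+5\rho/4\le3\rho/2$,

$$\mathbf R\ge\Psi+\|A\|-\frac{\|A\|^2}{2\rho}\ge\Psi+\frac{\|A\|}4.$$

Here $\Psi\ge0$. Either $\|A\|\ge\rho/16$, or all $T$ tasks were completed and $\Psi\ge mT/(12\rho)\ge\rho/12$. In both cases $\mathbf R\ge\rho/64$.

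Suppose there was an abort. Take $c=-S/\|S\|$, the unique minimizer of the aborted task. We have $\|A-S\|<\rho/16$ and $\rho/4\le\|S\|\le\rho/4+1$, so $\|A\|\le\rho/3$. By (4), $\Psi\ge-m/(40\rho)\ge-\rho/40$. Therefore

$$\mathbf R\ge\Psi-\frac{\|A\|^2}{2\rho}+\|S\|-\|A-S\|\ge\rho\Big(-\frac1{40}-\frac1{18}+\frac14-\frac1{16}\Big)\ge\frac\rho{64}.\qquad∎$$

### B.2 Upper Bound on the Line

*Proof of Proposition 2.1.* Let $G=1$. Maintain an interval of half-length $h$ containing all the optima, initially $\Theta$. If $h\le4D^\ast$, run OGD on it, at a cost of at most $4D^\ast\sqrt m$ per task.

Otherwise rescale the interval to $[-1,1]$ and measure regret in units of $h$. Let $S$ be the running sum of the task's gradients, and put $B=4\sqrt m+2$. Play $0$ until $|S|\ge B$. If this never happens, the regret is at most $B$, and the sign of $S$ confines $\theta_t^\ast$ to one half of the interval.

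Otherwise assume by symmetry that $S\ge B$. Run OGD on $[-1,\frac12]$, from $0$ with step $1/\sqrt m$, until $S\le0$. There are two cases.

- *The task ends first.* Every action was at most $\frac12$ and $S>0$, so $F_t$ is increasing to the right of $\frac12$. Hence $\theta_t^\ast\le\frac12$, and the regret is at most $B+1+\sqrt m$.
- *The sum returns to $(-1,0]$.* It has dropped by at least $B$, so Fact A.1 with $u=\frac12$ gives $\sum_ig_ix_i\le-B/2+\sqrt m$. The regret so far against any point of $[-1,1]$ is at most $-B/2+\sqrt m+1$. Finish the task with a fresh copy of OGD on $[-1,1]$. The task's regret is then at most $-B/2+2\sqrt m+1=0$.

So each task either has nonpositive regret, or has regret $O(h\sqrt m)$ and confines $\theta_t^\ast$ to three quarters of the interval. In the latter case, discard the rest of the interval except for a margin $D^\ast<h/4$. This multiplies $h$ by at most $7/8$, so the regrets of these tasks sum to $O(D\sqrt m)$. ∎

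### B.3 Upper Bound for Randomized Learners

*Proof of Theorem 3.1.* Let $\theta^\ast$ be the common optimum, and define

$$\mathcal K=\{\theta\in\Theta:F_t(\theta)\le F_t(\theta^\ast)+2/T\ \text{ for all }t\}.$$

This set contains $(1-\frac1{mT})\theta^\ast+\frac1{mT}\Theta$, a ball of radius $1/(mT)$. Call a cut *valid* if its halfspace contains $\mathcal K$. While all cuts are valid we have $\mathcal K\subset E$, and by Fact A.2 there are at most $N_{\rm cut}$ cuts.

The cuts in step 1 are valid because $\|z\|\le\delta$. After step 1 every semi-axis of $E$ has length at most $1/\delta$. Hence gradients have norm at most $1/\delta$ in local coordinates.

Fix a task and drop the index $t$. Let $f_i$ be the linearization of $\ell_i$ at $0$ during the quiet phase, and let $f_i=\ell_i$ afterwards. Put $S_i(z)=\sum_{j\le i}\nabla f_j(z)$, and let $\hat S_i(z)$ be the estimate after round $i$.

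At level $M$, one update changes an estimate by at most $nM/(b\delta)\le M$. A quiet round changes the sum by at most $1/\delta\le B$. So $\max_z\|\hat S(z)\|$ lies in $[M,2M)$ when an epoch starts, and is at most $3M$ when it ends.

**Accuracy of the estimates.** The difference $\hat S_i(z)-S_i(z)$ is a martingale starting at zero. Up to the end of the epoch at level $M$, its increments have norm at most $nM/(b\delta)$. By Fact A.3 and the choice of $b$,

$$\|\hat S_i(z)-S_i(z)\|\le\varepsilon M\quad\text{up to the end of that epoch},\tag{6}$$

except with probability $1/(nm^2T^2)$.

Take a union bound over the tasks, the probes, and the at most $1+\log_2m\le m$ levels $M\le mB$. Then (6) holds for all of them except with probability $1/(mT)$. The failure event contributes at most 2 to the expected regret, so we assume (6) from now on. Leaving level $M$ requires $M\le\|S_i(z)\|\le m/\delta$ for some $z$, so no level above $mB$ is reached.

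We argue by induction over the tasks, assuming $\mathcal K\subset E$ when the task starts.

**Cost of an epoch.** Fix $u\in\Theta\cap E$. The OGD rounds have regret at most $\sqrt m\le b$ against $u$. By convexity, the probing rounds have regret at most

$$\frac pn\sum_{z\in Z}\big\langle\hat S_{\rm end}(z)-\hat S_{\rm start}(z),\,z-u\big\rangle\le p\cdot5M\cdot2=10b.$$

Thus each epoch has regret at most $11b$ against every such $u$. Consequently every task has regret at most $2B+11b(1+\log_2m)$.

**Tasks that remain quiet.** Here $v$ is a subgradient of $F$ at $0$. The regret is at most $\|v\|$, and $\langle v,u\rangle\le2/T$ for all $u\in\mathcal K$. So either the task makes a valid cut, or its regret is below $4d/T$.

For the other tasks, let $M$ be the final level and put $N=\max_z\|S_m(z)\|$.

**A cut in step 5 is valid.** Let $v=\hat S_m(z)$ with $\|v\|\ge\kappa M$. By (6), the estimation errors are at most $\delta\|v\|$, so $N\le2\|v\|$. The function $f=\sum_if_i$ satisfies $f\le F$ and $f(0)=F(0)$. For $u\in\mathcal K$, therefore,

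$$\langle S_m(z),u-z\rangle\le f(u)-f(z)\le\frac2T+f(0)-f(z)\le2-\langle S_m(0),z\rangle.$$

It follows that $\langle S_m(z),u\rangle\le2\delta N+2$. Using $\|u\|\le1$ and $\delta\|v\|\ge\delta b\ge1$, we get

$$\langle v,u\rangle\le5\delta\|v\|+2\le8\delta\|v\|=\frac{\|v\|}{2d}.$$

**If step 5 makes no cut, the regret is nonpositive.** In this case $N\le2\kappa M$. Suppose the last epoch began after round $\tau$. Define the nonnegative convex functions

$$h_i(u)=f_i(u)-f_i(0)-\langle\nabla f_i(0),u\rangle,\qquad h=\sum_{i\le\tau}h_i.$$

Every $\langle\nabla h_i(z),z\rangle$ is nonnegative. So for $z\in Z$,

$$0\le h(z)\le\langle\nabla h(z),z\rangle\le\langle S_m(z)-S_m(0),z\rangle\le2\delta N.$$

For $z,z'\in Z$, convexity then gives

$$\langle\nabla h(z),z'\rangle\le h(z')-h(z)+\langle\nabla h(z),z\rangle\le4\delta N.$$

Since $\nabla h(z)=S_\tau(z)-S_\tau(0)$, this says that $\|S_\tau(z)-S_\tau(0)\|_\infty\le4N$.

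By (6), some probe has $\|S_\tau(z)\|\ge M/2$. Hence some $z^\ast\in Z$ satisfies

$$\langle S_\tau(0),z^\ast\rangle\ge\delta\Big(\frac M{2\sqrt d}-4N\Big)=15\kappa M-4\delta N.$$

By convexity and monotonicity of subgradients,

$$\sum_{i>\tau}\big(\ell_i(z^\ast)-\ell_i(0)\big)\le\langle S_m(z^\ast)-S_\tau(z^\ast),z^\ast\rangle\le\delta N-\langle S_\tau(0),z^\ast\rangle\le N-15\kappa M.$$

Now compare the last epoch with $z^\ast$ and all earlier rounds with $0$. There are at most $M/B$ epochs, so their regrets sum to at most $11bM/B=11\kappa M$. Also $F(0)-F(\theta^\ast)\le\|S_m(0)\|\le N$. The regret of the task is thus at most

$$11\kappa M+(N-15\kappa M)+N\le0.$$

**Summing.** All cuts are valid, so

$$\mathbb E\,\mathbf R\le2+4d+N_{\rm cut}\big(2B+11b(1+\log_2m)\big).$$

Since $b\le B=O\big(d^6\sqrt{m\ln(2dmT)}\big)$, the theorem follows. ∎

### B.4 Upper Bound under Quadratic Growth

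*Proof of Theorem 3.2.* Fix a task with actions $x_i$ and regret $\mathbf R_t$, and write $v=\hat\theta_t-\phi_t$. The functions passed to OGD are $\frac32G$-Lipschitz. Fact A.1 with $u=\hat\theta_t$ gives

$$\sum_i\langle g_i,x_i-\hat\theta_t\rangle+\lambda\sum_i\|x_i-\phi_t\|\le\lambda m\|v\|+\frac{\|v\|^2}{2\eta_t}+\frac98\eta_tG^2m\le\frac{\|v\|^2}{\eta_t}+\frac54\eta_tG^2m.$$

The optimality condition for the projection gives

$$\sum_i\langle g_i,\hat\theta_t-\theta_t^\ast\rangle\le\frac2{\eta_t}\big(\langle v,\theta_t^\ast-\phi_t\rangle-\|v\|^2\big).$$

Adding the two inequalities and using convexity,

$$\mathbf R_t+\lambda\sum_i\|x_i-\phi_t\|\le\frac{2\langle v,\theta_t^\ast-\phi_t\rangle-\|v\|^2}{\eta_t}+\frac54\eta_tG^2m.\tag{7}$$

Put $a_t=\|\phi_t-\theta_1^\ast\|^2$, so that $a_t-a_{t+1}=2\beta_t\langle v,\theta_1^\ast-\phi_t\rangle-\beta_t^2\|v\|^2$. Since $\beta_t\le\frac12$, the fraction in (7) equals

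$$\frac{a_t-a_{t+1}}{\gamma_t}+\frac{2\langle v,\theta_t^\ast-\theta_1^\ast\rangle-(1-\beta_t)\|v\|^2}{\eta_t}\le\frac{a_t-a_{t+1}}{\gamma_t}+2GD^\ast\sqrt m.$$

Let $q=\lambda/G\le\frac12$. The Lipschitz property and quadratic growth give

$$\lambda\sum_i\|x_i-\phi_t\|\ge q\big(F_t(\phi_t)-F_t(\theta_t^\ast)-\mathbf R_t\big)\ge\frac{\alpha\sqrt m}4\Big(\frac{a_t}2-{D^\ast}^2\Big)-q\mathbf R_t.$$

Substitute both bounds into (7), using $\alpha D^\ast\le G$ and $1/\gamma_t-\alpha\sqrt m/8=1/\gamma_{t-1}$. This yields

$$(1-q)\mathbf R_t\le\frac{a_t}{\gamma_{t-1}}-\frac{a_{t+1}}{\gamma_t}+\frac52\gamma_tG^2m+\frac72GD^\ast\sqrt m.$$

Summing over $t$ and dividing by $1-q\ge\frac12$,

$$\mathbf R\le7GD^\ast\sqrt m\,T+\frac{\alpha t_0D^2\sqrt m}4+\frac{40G^2\sqrt m}\alpha\ln\Big(1+\frac T{t_0}\Big).$$

Finally, $\alpha t_0D^2=\frac{G^2}\alpha\cdot\frac y{1+y}\le\frac{G^2}\alpha\ln(1+y)$ and $1+T/t_0\le(1+y)^2$. ∎

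### B.5 Lower Bound under Quadratic Growth

*Proof of Theorem 3.3.* Scale so that $D=1$ and $G=3$, which gives $\alpha\le\frac1{10}$. Put $n=\lfloor m/3\rfloor\ge m/5$ and $\mu=\frac52\alpha\le\frac14$. Draw independent uniform signs $\xi_{t,j}$ for $t\le T$ and $j\le n$. Let $\sigma_t=-\operatorname{sign}\sum_j\xi_{t,j}$, with $\operatorname{sign}0=1$.

We give one random instance for each of the two terms. This suffices, since the larger term is at least half their sum. Any unspecified losses are zero.

**The term $D^\ast$.** Let $\theta_t^\ast=\frac{D^\ast}2\sigma_te_1$. Task $t$ consists of the losses $\xi_{t,j}\langle e_1,\theta\rangle$, followed by $n$ copies of $2\|\theta-\theta_t^\ast\|$. Then

$$F_t(\theta)-F_t(\theta_t^\ast)\ge n\|\theta-\theta_t^\ast\|\ge\frac{\alpha m}2\|\theta-\theta_t^\ast\|^2.$$

The learner's expected loss on the linear rounds is zero. By Fact A.4, its expected regret on each task is at least $\frac{D^\ast}2\sqrt{n/3}$.

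**The logarithmic term.** If $4\mu\sqrt T\le1$, let $a_t=1/\sqrt T$. Otherwise let $a_t=\frac1{4\mu(t+s_0)}$, where $s_0=\frac1{16\mu^2}\ge1$. Direct calculation in the first case, and comparison with integrals in the second, give

$$\sum_ta_t^2\le1,\qquad 4\mu\sum_{s>t}a_s^2\le a_t,\qquad a_t\ge\frac1{2T},\qquad\sum_ta_t\ge\frac{\ln(1+2\mu\sqrt T)}{4\mu}\ge\frac{\ln(1+y)}{10\alpha}.\tag{8}$$

Draw a uniformly random orthonormal frame $v_1,\dots,v_T$, independent of the signs. Define

$$u_t=\sigma_tv_t,\qquad\theta^\ast=\sum_ta_tu_t,\qquad c_t=\sum_{s\le t}a_su_s,\qquad w_t=\theta^\ast-c_t.$$

Task $t$ has three blocks of $n$ losses, in this order:

$$\begin{aligned}
\text{lock:}\quad&\big(\langle2\mu w_t-u_t,\ \theta^\ast-\theta\rangle\big)_+,\\
\text{noise:}\quad&\xi_{t,j}\langle v_t,\theta\rangle,\\
\text{key:}\quad&2|\langle u_t,\theta\rangle-a_t|+\mu\big(\|\theta-c_t\|^2-\|w_t\|^2\big)_+.
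\end{aligned}$$

All of these are convex and 3-Lipschitz on $\Theta$. The lock and key losses are nonnegative and vanish at $\theta^\ast$. With $r=|\langle u_t,\theta^\ast-\theta\rangle|$,

$$\frac{F_t(\theta)-F_t(\theta^\ast)}n\ge\big(2\mu\langle w_t,\theta^\ast-\theta\rangle-r\big)-r+2r+\mu\big(\|\theta-c_t\|^2-\|w_t\|^2\big)=\mu\|\theta-\theta^\ast\|^2.$$

Since $n\mu\ge\alpha m/2$, this is an instance of Setting 3.1 with common optimum $\theta^\ast$.

Consider an *ideal run*, in which every lock round returns value and gradient zero. The norm $\|w_t\|$ is deterministic, so the noise and key losses of task $t$ depend only on $v_1,\dots,v_t$ and the signs of tasks $1,\dots,t$.

Condition on the learner's random bits, all the signs, and $v_1,\dots,v_{t-1}$. This fixes every action $x$ of the ideal run in the lock block of task $t$. The vector $u_t-2\mu w_t$ remains uniform on a sphere of radius at most $\frac32$, in a subspace of dimension at least $d-T$.

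By (8), the expression inside the lock loss at $x$ is

$$2\mu\|w_t\|^2-a_t+\langle u_t-2\mu w_t,x\rangle\le-\frac{a_t}2+\langle u_t-2\mu w_t,x\rangle.$$

By Fact A.4, this is negative for all lock actions of all tasks, except with probability

$$\zeta\le2mT\,e^{-(d-T)/(72T^2)}.$$

Outside that event, the real and ideal runs coincide. For $C_0$ large enough, $2mT\zeta\le1/(8T)\le a_1/4$.

In the ideal run, the action in noise round $j$ of task $t$ and the vector $v_t$ are jointly independent of $\xi_{t,j}$. The expected regret on that task's noise block is therefore $a_t\,\mathbb E|\sum_j\xi_{t,j}|\ge a_t\sqrt{n/3}$.

The total noise regrets of the two runs never differ by more than $2mT$. In the real run, the lock and key blocks contribute nonnegative regret. Hence

$$\mathbb E\,\mathbf R\ge\sqrt{n/3}\sum_ta_t-2mT\zeta\ge\frac12\sqrt{\frac m{15}}\cdot\frac{\ln(1+y)}{10\alpha}.$$

In both constructions, some fixed realization of the losses forces at least the average regret. ∎
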